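# Overfitting has a floor: sharp Rényi entropy lower bounds on the generalization gap that hold for every distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a model-independent bound on the generalization gap be made? Suzuki and Wang bounded the gap of every symmetric algorithm in terms of the Rényi entropy $H_\alpha$ of the data. One might hope for far better bounds after discarding the distributions on which a given model behaves badly. We determine the limit of this approach. For each order $\alpha>0$, we construct one symmetric algorithm whose expected gap on $n$ samples, **on every distribution**, is at least $(\alpha^{1/(1-\alpha)}\,\mathbb E e^{H_\alpha}-2)/n$, where the entropy is that of a sample of size $n+1$. No algorithm achieves a larger coefficient. At order zero, one empirical risk minimizer has an exactly computable gap, with a coefficient that is optimal for every $n$. We also show that empirical risk minimization, with any model and any regularizer, must lose a factor of order $\ln n$ in such guarantees. For collision entropy, the best guarantee is asymptotically $e^{H_2}/(2n)$ among all algorithms and $2e^{H_2}/(n\ln n)$ among empirical risk minimizers.

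## 1 Introduction

Generalization bounds that grow with the size of the model say little about very large models. Suzuki and Wang (2025) therefore proposed to control overfitting through the data distribution $Q$ alone. For a countable data space, a bounded loss and a symmetric algorithm, their bound on the gap at a fixed confidence level is

$$
O\left(\sqrt{\frac{(\kappa^*_Q(n)+\sqrt n)\ln n}{n}}\right),
\qquad
\kappa^*_Q(n)=\min_{\alpha\in[0,1]}n^\alpha e^{(1-\alpha)H_\alpha(Q)}.
$$

Their evidence for tightness is a no-free-lunch theorem. Its hard distribution is uniform, and it applies when $n\le e^{H_\alpha(Q)}/2$. For other distributions and larger samples, the largest possible gap is the total variation distance between $Q$ and the empirical distribution. However, the algorithm attaining that distance has $Q$ built into it.

Neither argument shows that a fixed algorithm must overfit on more than a few exceptional distributions. A bound that excludes those distributions, through a margin condition or a genericity assumption, could conceivably depend on the entropy much more weakly.

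To rule out all such improvements, one must **choose the loss and the algorithm first and prove a lower bound for every distribution**. This paper does so, and finds the best constants. Our contributions are the following.

1. For every $\alpha\in(0,\infty]$, we construct a symmetric algorithm that Rényi entropy forces to overfit on every distribution (Theorem 1). The coefficient $\alpha^{1/(1-\alpha)}$ is optimal among all algorithms (Theorem 2).
2. At $\alpha=0$, we give an empirical risk minimizer whose gap is determined exactly by the expected number of distinct observations. Its coefficient is optimal at every sample size (Theorem 3).
3. We prove that an empirical risk minimizer has a bounded total amount of overfitting to distribute over entropy levels (Theorem 4). This separates it from general symmetric algorithms by a factor of order $\ln n$, with a sharp constant at $\alpha=2$ (Theorem 5).

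Table 1 summarizes the case $\alpha=2$.

**Table 1.** The largest expected gap that can be guaranteed in terms of $k=e^{H_2(Q)}$, over the range $1\ll k\ll n$ of Definition 3.

| Choice of loss and algorithm | Guaranteed gap | Source |
|---|---|---|
| Chosen with knowledge of $Q$ | $\Theta(\sqrt{k/n})$ | Known; see Section 2 |
| One algorithm for all $Q$ | $(\frac12+o(1))\,k/n$ | Corollary 1 |
| One empirical risk minimizer for all $Q$ | $(2+o(1))\,k/(n\ln n)$ | Theorem 5 |

## 2 Related work

For a loss in $[0,1]$, the gap is at most the total variation distance $\mathrm{TV}(Q,\hat Q_n)$ to the empirical distribution. The indicator of $\{z:Q(z)>\hat Q_n(z)\}$ attains this value. Berend and Kontorovich (2013), in the form quoted by Cohen et al. (2020), proved for $n\ge2$ that

$$
\frac{\Lambda}{4}-\frac1{4\sqrt n}\le\mathbb E\,\mathrm{TV}(Q,\hat Q_n)\le\Lambda,
\qquad
\Lambda=\sum_{Q(z)<1/n}Q(z)+\frac1{2\sqrt n}\sum_{Q(z)\ge1/n}\sqrt{Q(z)}.
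$$

This gives the first row of Table 1: half of the mass lies on points with $Q(z)\le2/k$, and the uniform distribution matches the resulting bound. Han et al. (2015) studied the same distance under a Shannon entropy constraint. As lower bounds on the gap, these results require an algorithm that depends on $Q$.

There are two classical examples in which the algorithm is fixed. Memorization has a gap equal to the missing mass (Good, 1953); see Feldman (2020) for the role of rare examples in learning. On a uniform distribution over $k$ points, its expectation is exponentially small in $n/k$. Akaike's (1974) correction $(k-1)/n$ has the size we seek, but it is asymptotic and concerns an unbounded loss. Fogel and Feder (2025) obtained the same value as a minimax leave-one-out regret for log-loss.

Elder (2016) used Dirichlet priors to study analysts who lack knowledge of the distribution. Gastpar et al. (2023) asked whether generalization bounds can be uniformly tight. To our knowledge, the largest gap that one bounded-loss algorithm can guarantee across distributions has not been determined before.

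Several of our ingredients are borrowed. Leave-one-out averaging is standard (Haussler et al., 1994), as is writing the expected gap as a covariance or a divergence (Stein, 1981; Efron, 2004). Harmonic numbers of counts are used in entropy estimation (Mesner, 2025), and their optimality property in Appendix C is that of D'Hondt apportionment. The logarithm of a rank appears in one-to-one coding (Alon and Orlitsky, 1994), and we smooth it in the spirit of Kalai and Vempala (2005). At $\alpha=1$, the last step of our main proof is Rioul's (2022) sharpening of Massey's (1994) guessing inequality.

**Organization.** Section 3 fixes the setting. Section 4 states the lower bounds and their optimality, and Section 5 treats empirical risk minimization. Section 6 discusses limitations. The proofs are in the appendix.

## 3 Preliminaries

**Notation.** The data space $\mathcal Z$ is countably infinite. A histogram of size $n$ is a vector $N\in\mathbb N^{\mathcal Z}$ with sum $n$, and $e_x$ is the histogram of the single point $x$. For $n$ independent draws from $Q$, we write $\hat Q_n$ for the empirical distribution and $K_n$ for the number of distinct values. The harmonic numbers are $J_r=\sum_{i=1}^r1/i$, with $J_0=0$.

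### 3.1 Learners and their generalization gap

We normalize the loss to $[0,1]$ and identify a hypothesis with its vector of losses $h\in[0,1]^{\mathcal Z}$.

**Definition 1 (Learner).** A *learner* $\mathfrak A$ maps a sample $(Z_1,\dots,Z_n)$ to some $h\in[0,1]^{\mathcal Z}$, possibly using independent randomness. Its expected gap is

$$
G_n(\mathfrak A,Q)=\mathbb E\left[\sum_zQ(z)h(z)-\frac1n\sum_{i=1}^nh(Z_i)\right],
\qquad (Z_1,\dots,Z_n)\sim Q^n.
$$

It is *symmetric* if its output is a deterministic function $h_N$ of the histogram $N$.

**Definition 2 (Empirical risk minimizer).** A learner is an *ERM* if there are a model $\mathcal H\subset[0,1]^{\mathcal Z}$ and a regularizer $\Omega:\mathcal H\to\mathbb R$ such that its output always minimizes $\sum_ih(Z_i)+\Omega(h)$ over $\mathcal H$. The model and regularizer may depend on $n$, but not on the sample. Ties may be broken arbitrarily.

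All learners that we construct are symmetric, and our ERMs have $\Omega=0$. Our impossibility results allow the full generality of these definitions.

### 3.2 Rényi entropy and the overfitting floor

We use the effective support size

$$
D_\alpha(Q)=e^{H_\alpha(Q)}=\Big(\sum_zQ(z)^\alpha\Big)^{1/(1-\alpha)}.
$$

As usual, $D_0$ is the support size, $D_1$ is the exponential of Shannon entropy, and $D_\infty=1/\max_zQ(z)$. The quantity $D_\alpha$ is non-increasing in $\alpha$.

**Definition 3 (Overfitting floor).** Fix any sequence $w_n\to\infty$ with $\ln w_n=o(\ln n)$. Set

$$
\mathrm{Floor}_n(\alpha)=\sup_{\mathfrak A}\ \inf_{Q:\ w_n\le D_\alpha(Q)\le n/w_n}\ \frac{nG_n(\mathfrak A,Q)}{D_\alpha(Q)}.
$$

Define $\mathrm{Floor}^{\mathrm{ERM}}_n(\alpha)$ by restricting the supremum to ERMs.

## 4 Generalization Gap Lower Bounds Valid for Every Distribution

Section 4.1 states the main theorem, and Section 4.2 shows that it is sharp. Section 4.3 treats order zero, and Section 4.4 evaluates the result on specific distributions. Throughout,

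$$
c_\alpha=\alpha^{1/(1-\alpha)},\qquad c_1=1/e,\qquad c_\infty=1.
$$

### 4.1 Main Theorem: Rényi Entropy Forces One Learner to Overfit

**Theorem 1 (Lower bound by Rényi entropy).** For every $\alpha\in(0,\infty]$, there is an explicit symmetric learner $\mathfrak A_\alpha$ such that, for every $n\ge1$ and every $Q$,

$$
G_n(\mathfrak A_\alpha,Q)\ \ge\ \frac{c_\alpha\,\mathbb E D_\alpha(\hat Q_{n+1})-2}{n}.
\tag{4.1}
$$

**Remark 1 (Consequence for upper bounds).** Suppose a model-independent bound is asserted for each learner on some family of distributions, which may depend on the learner. At every distribution retained for $\mathfrak A_\alpha$, that bound must be at least the right side of (4.1). Bounds in probability are also constrained: if the gap is at most a constant $B\ge0$ with probability $1-\delta$, then $G_n\le B+\delta$.

**Remark 2 (Why the sample entropy appears).** For $\alpha\le1$, the population entropy forces nothing at a fixed $n$. Spreading mass $\varepsilon$ very thinly beside one large atom makes $H_\alpha(Q)$ arbitrarily large, while every expected gap is at most $2\varepsilon$. For fixed $Q$ and $0<\alpha\le1$, Fatou's lemma and (4.1) still give

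$$
\liminf_{n\to\infty}nG_n(\mathfrak A_\alpha,Q)\ge c_\alpha D_\alpha(Q)-2.
$$

### 4.2 Can another learner guarantee more?

The coefficient cannot be increased, even by a randomized, order-dependent learner designed for a known entropy level.

**Theorem 2 (Optimality of the coefficient).** Fix $\alpha\in(0,\infty]$ and $\varepsilon>0$. There are constants $k_0$ and $C_0$ with the following property. For every $k\ge k_0$, every $n\ge1$ and every learner $\mathfrak A$, some distribution $Q$ on at most $C_0k$ points satisfies

$$
D_\alpha(Q)\ge k,\qquad G_n(\mathfrak A,Q)\le(c_\alpha+\varepsilon)\frac kn.
$$

In particular, no learner satisfies (4.1) for all $n$ and $Q$ with a coefficient above $c_\alpha$, whatever constant replaces $2$.

For $\alpha>1$, the two theorems give a sharp statement in terms of the population entropy.

**Corollary 1 (Value of the floor).** For every $\alpha\in(1,\infty]$, $\mathrm{Floor}_n(\alpha)\to c_\alpha$ as $n\to\infty$.

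### 4.3 An exact identity at order zero

The coefficient $c_\alpha$ vanishes as $\alpha\to0$. At order zero, where $D_0(\hat Q_{n+1})=K_{n+1}$, the correct coefficient depends on $n$.

**Theorem 3 (Harmonic learner).** The learner $\mathfrak A_0$ with output $h^0_N(x)=1-J_{N_x}/J_n$ is an ERM. For every $n\ge1$ and every $Q$,

$$
G_n(\mathfrak A_0,Q)=\frac{\mathbb E K_{n+1}-1}{nJ_n}.
\tag{4.2}
$$

For each $n$, if any learner satisfies $nG_n(\mathfrak A,Q)\ge c\,(\mathbb EK_{n+1}-1)$ for all $Q$, then $c\le1/J_n$.

### 4.4 Specific probability distributions

Suzuki and Wang use $\kappa_Q^*(n)$ as an upper estimate of $\mathbb EK_n$, so (4.2) involves the quantity behind their bound. Since

$$
\mathbb EK_n=\sum_z\big(1-(1-Q(z))^n\big)\asymp\sum_z\min\{1,nQ(z)\},
$$

we obtain Table 2. In all three of their examples, the same ERM attains the square of their main term up to logarithmic factors.

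**Table 2.** Constants may depend on $r$, $\gamma$ and the constants in the decay condition.

| Distribution | Main term of Suzuki and Wang | Expected gap of $\mathfrak A_0$ |
|---|---|---|
| Uniform on $k$ points, $2\le k\le n$ | $\sqrt{k\ln n/n}$ | $\Theta(k/(n\ln n))$ |
| $q_j\asymp r^j$, $0<r<1$ | $n^{-1/2}\ln n$ | $\Theta(1/n)$ |
| $q_j\asymp(j+1)^{-\gamma}$, $\gamma>1$ | $n^{-(\gamma-1)/(2\gamma)}\ln n$ | $\Theta(n^{-(\gamma-1)/\gamma}/\ln n)$ |

## 5 Why Does Empirical Risk Minimization Lose a Logarithm?

Theorem 1 loses no logarithm, but its learners are not ERMs. The next inequality shows that no choice of model can change this.

Fix $k\ge2$ points of $\mathcal Z$. For $1\le d\le k$, draw a uniformly random $d$-element subset of them, and then draw $Q$ uniformly from the probability simplex on that subset. Let $\bar G_d$ be the resulting average of $G_n(\mathfrak A,Q)$.

**Theorem 4 (Overfitting budget of an ERM).** Every ERM satisfies $G_n(\mathfrak A,Q)\ge0$ for all $Q$, and

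$$
\sum_{d=2}^k\frac{n+d}{d(d-1)}\,\bar G_d\ \le\ 1+\frac{k-1}{n}.
\tag{5.1}
$$

**Remark 3 (Meaning of the budget).** A gap of order $d/n$ at every $d\le n$ would make the left side of order $\ln n$. The proof charges overfitting at support size $d$ to the increase in the optimal training objective between sizes $d-1$ and $d$. These increases telescope.

**Theorem 5 (Floor for ERMs).** For every $\alpha\in(1,\infty)$,

$$
\frac{1-o(1)}{\ln n}\ \le\ \mathrm{Floor}_n^{\mathrm{ERM}}(\alpha)\ \le\ \frac{\Gamma(1+\alpha)^{1/(\alpha-1)}+o(1)}{\ln n}.
$$

At $\alpha=2$ the upper bound is attained:

$$
\mathrm{Floor}_n^{\mathrm{ERM}}(2)=\frac{2+o(1)}{\ln n}.
$$

**Remark 4 (Smaller orders).** The obstruction also covers $0<\alpha\le1$. Use $D_\alpha\ge D_2$, Lemma 3 below, and Theorem 5 with $w_n=(\ln n)^2$. They show that no ERM satisfies (4.1) with a coefficient above $(2+o(1))/\ln n$.

## 6 Limitations, discussions, and future work

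### 6.1 The losses are constructed for the purpose

A model-independent theorem for bounded losses must cover our examples. We do not claim that a particular neural network, or classification with the 0-1 loss, attains these floors. Our statements concern expected gaps and constrain bounds in probability through Remark 1.

### 6.2 Is the upper constant in Theorem 5 sharp at other orders?

We prove sharp ERM constants only at orders zero and two. For other $\alpha\in(1,\infty)$ we determine the order of the floor but not its constant. We do not determine the order of the ERM floor at $\alpha=\infty$.

## 7 Contents in Appendix

Appendix A constructs $\mathfrak A_\alpha$ and proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendices C, D and E prove Theorems 3, 4 and 5, respectively.

## 8 Conclusion

Rényi entropy forces overfitting as well as limiting it. One symmetric learner has a gap of order at least $e^{H_\alpha}/n$ on every distribution, in the sense of Theorem 1, and we have identified the best coefficient. No restriction on the distributions can push a model-independent bound below this level. Restricting the learner to empirical risk minimization lowers the floor by a logarithmic factor, and by no more.

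## A Proof of Theorem 1

Throughout the appendix, $m=n+1$, and $M$ is the histogram of $(Z_1,\dots,Z_m)\sim Q^m$.

### A.1 A leave-one-out formula

**Lemma 1.** A symmetric learner satisfies $nG_n(\mathfrak A,Q)=\mathbb E\,g(M)$, where

$$
g(M)=\frac1m\sum_{x\ne y}M_xM_y\big(h_{M-e_x}(x)-h_{M-e_y}(x)\big)
$$

and the sum is over ordered pairs in the support of $M$.

*Proof.* Choose distinct indices $I,I'$ uniformly from $\{1,\dots,m\}$. The mean of $h_{M-e_{Z_I}}(Z_I)$ is the expected population risk. The mean of $h_{M-e_{Z_{I'}}}(Z_I)$ is the expected training risk. Their difference vanishes when $Z_I=Z_{I'}$. Given $M$, each pair $x\ne y$ occurs with probability $M_xM_y/(mn)$. ∎

### A.2 Proof idea and construction

By Lemma 1, the gap measures how much the loss at $x$ rises when one copy of $x$ is removed. Suppose the loss falls linearly from one to zero as the count rises to a threshold $T$. The gap is then roughly $1/T$ times the mass of the points with count below $T$.

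A good threshold depends on $Q$. We take it to be a quantile of the observed counts, and average over a quantile level with distribution function $u^\alpha$.

Formally, let $\Phi(u)=u^\alpha$, or $\Phi(u)=\mathbf 1\{u=1\}$ if $\alpha=\infty$. For a histogram $N$ of size $n$ and an integer $r\ge1$, put

$$
F_N(r)=\frac1m\Big(1+\sum_{z:N_z\le r}N_z\Big).
$$

The learner $\mathfrak A_\alpha$ outputs $h_N(x)=1$ if $N_x=0$, and otherwise

$$
h_N(x)=1-N_x\sum_{r\ge N_x}\frac{\Phi(F_N(r))}{r(r+1)}.
$$

These values lie in $[0,1]$ because $\sum_{r\ge a}1/(r(r+1))=1/a$.

### A.3 The effect of removing one observation

Fix $M$. List its support as $x_1,\dots,x_K$, with counts $a_1\le\dots\le a_K$. Set $u_0=0$ and

$$
p_j=\frac{a_j}m,\qquad u_j=\sum_{i\le j}p_i,\qquad v_j=\Phi(u_j)-\Phi(u_{j-1}).
$$

The $v_j$ are nonnegative and sum to one.

**Lemma 2.** For $x=x_i$ and any other support point $y$,

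$$
h_{M-e_x}(x)-h_{M-e_y}(x)\ge\sum_{j>i}\frac{v_j}{a_j}.
$$

*Proof.* Write $a=a_i$ and

$$
U(r)=\frac1m\sum_{z:M_z\le r}M_z,\qquad S=\sum_{r\ge a}\frac{\Phi(U(r))}{r(r+1)}.
$$

Removing one observation reduces the sum of the counts not exceeding $r$ by at most one. Thus $F_{M-e_y}(r)\ge U(r)$, and

$$
h_{M-e_y}(x)\le1-aS.
$$

For $r\ge a$ we have $F_{M-e_x}(r)=U(r)$. If $a\ge2$, then also $F_{M-e_x}(a-1)=U(a-1)+a/m\le u_i$. Hence

$$
h_{M-e_x}(x)\ge1-(a-1)S-\Phi(u_i)/a.
$$

This holds for $a=1$ too, since the left side is then one. The difference of the two losses is therefore at least

$$
S-\frac{\Phi(u_i)}a
=\sum_{r\ge a}\frac{\Phi(U(r))-\Phi(u_i)}{r(r+1)}
=\sum_{r\ge a}\ \sum_{j>i:\,a_j\le r}\frac{v_j}{r(r+1)}
=\sum_{j>i}\frac{v_j}{a_j}.\qquad∎
$$

### A.4 Completion of the proof

Insert Lemma 2 into Lemma 1, and use $p_i\le p_j$ for $i<j$:

$$
\begin{aligned}
g(M)&\ge\sum_j\frac{v_j}{p_j}\sum_{i<j}p_i(1-p_i)
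\ \ge\ \sum_j\frac{v_j}{p_j}\,u_{j-1}(1-p_j)\\
&=\sum_jv_j\Big(\frac{u_j}{p_j}-1-u_{j-1}\Big)
\ \ge\ \sum_j\frac{v_ju_j}{p_j}-2.
\end{aligned}
$$

For $\alpha=\infty$, the last sum is $1/p_K=D_\infty(M/m)$.

For finite $\alpha$, let $t(u)=p_j$ on $(u_{j-1},u_j]$, and let $V$ have density $\alpha u^{\alpha-1}$ on $(0,1)$. If $\alpha\ne1$, the power mean inequality with exponents $1>1-\alpha$ gives

$$
\sum_j\frac{v_ju_j}{p_j}
\ge\mathbb E\frac V{t(V)}
\ge\left(\mathbb E\Big(\frac V{t(V)}\Big)^{1-\alpha}\right)^{1/(1-\alpha)}
=\Big(\alpha\sum_jp_j^\alpha\Big)^{1/(1-\alpha)}.
$$

The last expression is $c_\alpha D_\alpha(M/m)$. If $\alpha=1$, use the geometric mean, which equals

$$
\exp\int_0^1(\ln u-\ln t(u))\,du=e^{-1}D_1(M/m).
$$

In every case $g(M)\ge c_\alpha D_\alpha(M/m)-2$. Taking expectations proves Theorem 1. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 A prior with log-uniform weights

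*Proof of Theorem 2.* Fix $d\ge2$ points, labelled $1,\dots,d$, and a number $L>0$. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-L,0]$. Set $Q_\theta(j)=e^{\theta_j}/\sum_ie^{\theta_i}$.

Let $\varphi_j(\theta)\in[0,1]$ be the mean of $h(j)$ when the learner is trained under $Q_\theta$. This is a finite sum over samples. The derivative of a sample's log-likelihood in $\theta_j$ is $N_j-nQ_\theta(j)$. Therefore

$$
nG_n(\mathfrak A,Q_\theta)=-\sum_{j=1}^d\partial_j\varphi_j(\theta).
$$

Let $E=\{\theta\in[-L,0]^d:D_\alpha(Q_\theta)\ge k\}$. The set of distributions with $D_\alpha\ge k$ is convex. This follows from concavity of $\sum_jq_j^\alpha$ for $\alpha<1$, concavity of Shannon entropy for $\alpha=1$, and convexity of the $\ell_\alpha$ norm for $\alpha>1$.

When only $\theta_j$ varies, $Q_\theta$ moves monotonically along a line segment. Each coordinate line thus meets $E$ in an interval, over which the integral of $-\partial_j\varphi_j$ is at most one. Fubini's theorem gives

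$$
\mathbb E_\theta\big[\mathbf 1_E\,nG_n(\mathfrak A,Q_\theta)\big]\le\frac dL.
\tag{B.1}
$$

Next put $\mu_s=\mathbb Ee^{s\theta_1}=(1-e^{-sL})/(sL)$. As $d\to\infty$, the law of large numbers, together with $\max_j\theta_j\to0$, gives $D_\alpha(Q_\theta)/d\to\rho_L$ in probability, where

$$
\rho_L=
\begin{cases}
(\mu_\alpha/\mu_1^\alpha)^{1/(1-\alpha)},&\alpha\ne1,\infty,\\[2pt]
\mu_1\exp\Big(\dfrac{1-(1+L)e^{-L}}{1-e^{-L}}\Big),&\alpha=1,\\[6pt]
\mu_1,&\alpha=\infty.
\end{cases}
$$

In each case $L\rho_L\to1/c_\alpha$ as $L\to\infty$.

Choose $L$ and $\eta>0$ with $(1+\eta)/(L\rho_L)<c_\alpha+\varepsilon$, and take $d=\lceil(1+\eta)k/\rho_L\rceil$. Then $\mathbb P(E)\to1$ as $k\to\infty$. By (B.1), some $\theta\in E$ satisfies

$$
nG_n(\mathfrak A,Q_\theta)\le\frac d{L\,\mathbb P(E)}\le(c_\alpha+\varepsilon)k
$$

once $k$ is large. The threshold on $k$ does not depend on $n$ or the learner.

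Finally, suppose $nG_n\ge c\,\mathbb ED_\alpha(\hat Q_{n+1})-C$ for all $n$ and $Q$, with $c>0$. Fix $k\ge k_0$. On the simplex over $d$ points, $D_\alpha$ is uniformly continuous, so $\mathbb ED_\alpha(\hat Q_{n+1})-D_\alpha(Q)\to0$ uniformly as $n\to\infty$. Hence $ck-C\le(c_\alpha+\varepsilon)k$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $c\le c_\alpha$. ∎

### B.2 From sample entropy to population entropy

**Lemma 3.** Let $1<\alpha<\infty$, $s=\min\{1,\alpha-1\}$ and $b=\max\{1,\alpha-1\}$. Then

$$
\mathbb ED_\alpha(\hat Q_{n+1})\ge\big(D_\alpha(Q)^{-s}+(b/n)^s\big)^{-1/s}.
$$

*Proof.* Put $p=\alpha-1$, $D=D_\alpha(Q)$ and $X=M_{Z_1}$. Given $Z_1$, the variable $X-1$ is binomial with $n$ trials and mean $\mu=nQ(Z_1)$. Also,

$$
\|\mu\|_p=n/D,\qquad \mathbb E\sum_z(M_z/m)^\alpha=\mathbb E(X/m)^p.
$$

Jensen's inequality gives $\mathbb ED_\alpha(M/m)\ge m/\|X\|_p$.

If $p\le1$, then $\mathbb EX^p\le\mathbb E(1+\mu)^p\le1+(n/D)^p$, which suffices.

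If $p>1$, condition on $Z_1$, and let $x\ge1$ be the conditional $L^p$ norm of $X$. Binomial size-biasing gives, conditionally,

$$
\mathbb E[(X-1)X^{p-1}]\le\mu\,\mathbb E(X+1)^{p-1}.
$$

Thus $x^p\le x^{p-1}+\mu(x+1)^{p-1}$, and

$$
\mu\ge(x-1)(1+1/x)^{-(p-1)}\ge(x-1)\Big(1-\frac{p-1}x\Big)\ge x-p.
$$

Minkowski's inequality now gives $\|X\|_p\le n/D+p$. ∎

*Proof of Corollary 1.* For finite $\alpha$, Theorem 1 and Lemma 3 give

$$
\mathrm{Floor}_n(\alpha)\ge c_\alpha\big(1+(b/w_n)^s\big)^{-1/s}-2/w_n=c_\alpha-o(1).
$$

For $\alpha=\infty$, use $\mathfrak A_{\alpha'}$ with finite $\alpha'>1$, and replace $D_{\alpha'}(Q)$ by the smaller $D_\infty(Q)$ in Lemma 3. The lower limit is at least $c_{\alpha'}$, which tends to one as $\alpha'\to\infty$.

For the upper bound, apply Theorem 2 with $k=w_n$. For large $n$, its distribution satisfies $w_n\le D_\alpha(Q)\le C_0w_n\le n/w_n$. ∎

## C Proof of Theorem 3

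Take the model $\{h^0_{N'}:N'\text{ has size }n\}$. Minimizing the training loss on $N$ amounts to maximizing

$$
\sum_xN_xJ_{N'_x}=\sum_x\sum_{r=1}^{N'_x}\frac{N_x}r.
$$

This sum selects $n$ entries of the array $(N_x/r)_{x,r}$. Exactly $n$ entries are at least one, namely those with $r\le N_x$. So $N'=N$ is the unique maximizer, and $\mathfrak A_0$ is an ERM.

For $x\ne y$, the loss difference in Lemma 1 is $1/(M_xJ_n)$. Consequently

$$
g(M)=\frac1{mJ_n}\sum_{x:M_x>0}(m-M_x)=\frac{K_{n+1}-1}{J_n},
\tag{C.1}
$$

which proves (4.2).

For optimality, draw $Q$ from the Dirichlet distribution on $d$ points with all parameters equal to $\nu/d$. Its posterior mean is $(n\hat Q_n+\nu\,\mathrm{Unif})/(n+\nu)$. Every learner therefore has average gap at most $\nu/(n+\nu)$.

After $i$ observations, the next value is new with conditional probability $(1-K_i/d)\,\nu/(\nu+i)$. As $d\to\infty$, the average of $K_{n+1}-1$ thus tends to $\sum_{i=1}^n\nu/(\nu+i)$, as in Ewens (1972). The assumed lower bound implies

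$$
c\sum_{i=1}^n\frac\nu{\nu+i}\le\nu.
$$

Dividing by $\nu$ and letting $\nu\to0$ gives $cJ_n\le1$. ∎

## D Proof of Theorem 4

For histograms of size $n$, define

$$
\Psi(N)=\min_{h\in\mathcal H}\Big\{\sum_zN_zh(z)+\Omega(h)\Big\}.
$$

Any two values of $\Psi$ differ by at most $n$. If $h$ is a minimizer at $N$ and $N_x\ge1$, evaluating its objective at $N-e_x+e_y$ gives

$$
h(x)-h(y)\le\Psi(N)-\Psi(N-e_x+e_y).
\tag{D.1}
$$

Take $x$ to be a uniformly chosen training observation and $y$ a fresh draw from $Q$. The right side has mean zero, so $G_n\ge0$.

Now use the prior defining $\bar G_d$, with random support $S$, and write $\psi_d=\mathbb E\Psi(N)$. Let $d\ge2$. Given $S$, the histogram $N$ is uniform over all histograms of size $n$ on $S$. The posterior mean risk of the output $h$ is

$$
R=\sum_{z\in S}\frac{N_z+1}{n+d}\,h(z).
$$

Let $X$ be uniform on $S$, independently of the sample and the output given $S$. Since $nR-\sum_zN_zh(z)=\sum_{z\in S}(h(z)-R)$,

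$$
n\bar G_d=d\,\mathbb E[h(X)-R].
\tag{D.2}
$$

Counting histograms gives $\pi:=\mathbb P(N_X=0\mid S,X)=(d-1)/(n+d-1)$. We split (D.2) according to this event.

**The case $N_X=0$.** Here $R\ge h(X)/(n+d)$, so

$$
\mathbb E\big[\mathbf 1\{N_X=0\}(h(X)-R)\big]\le\pi\,\frac{n+d-1}{n+d}=\frac{d-1}{n+d}.
\tag{D.3}
$$

Conditionally on this event, $S\setminus\{X\}$ is a uniform $(d-1)$-element subset, and $N$ is a uniform histogram on it. The conditional mean of $\Psi(N)$ is therefore $\psi_{d-1}$.

**The case $N_X\ge1$.** Given $S$, $X$ and this event, $N^-=N-e_X$ is uniform over histograms of size $n-1$ on $S$. Draw $Y\in S$ with probabilities $(N^-_y+1)/(n+d-1)$.

The histogram $N^-+e_Y$ is uniform of size $n$. Indeed, the total transition weight into any $N'$ is $\sum_yN'_y/(n+d-1)$, which does not depend on $N'$. Hence

$$
\mathbb E\big[\mathbf 1\{N_X\ge1\}\big(\Psi(N)-\Psi(N^-+e_Y)\big)\big]
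=(\psi_d-\pi\psi_{d-1})-(1-\pi)\psi_d
=\pi(\psi_d-\psi_{d-1}).
$$

Averaging over $Y$ alone gives

$$
h(X)-\mathbb E_Yh(Y)=\frac{n+d}{n+d-1}\,(h(X)-R).
$$

Together with (D.1), these identities yield

$$
\mathbb E\big[\mathbf 1\{N_X\ge1\}(h(X)-R)\big]\le\frac{d-1}{n+d}\,(\psi_d-\psi_{d-1}).
\tag{D.4}
$$

Combining (D.2)–(D.4),

$$
\frac{n+d}{d(d-1)}\,\bar G_d\le\frac{\psi_d-\psi_{d-1}+1}n.
$$

Sum over $d=2,\dots,k$ and use $\psi_k-\psi_1\le n$. ∎

## E Proof of Theorem 5

### E.1 The bounds for general orders

Theorem 3 and Lemma 3 give the lower bound $(1-o(1))/\ln n$, because $K_{n+1}\ge D_\alpha(\hat Q_{n+1})$.

For the upper bound, put $b_\alpha=\Gamma(1+\alpha)^{1/(\alpha-1)}$. Suppose an ERM satisfies $nG_n\ge cD_\alpha(Q)$, with $c\ge0$, throughout the range of Definition 3.

A uniform point of the simplex on $d$ elements is a normalized vector of independent exponential variables. The law of large numbers therefore gives $D_\alpha(Q)/d\to1/b_\alpha$ in probability. We always have $D_\alpha(Q)\le d$ and $G_n\ge0$. It follows that

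$$
\bar G_d\ge(1-o(1))\frac{cd}{b_\alpha n}
\qquad\text{uniformly for }2b_\alpha w_n\le d\le n/w_n.
$$

Over this range, $\sum1/d=(1+o(1))\ln n$. Theorem 4 with $k=\lfloor n/w_n\rfloor$ gives $c\le(b_\alpha+o(1))/\ln n$.

Since $b_2=2$, it remains to construct ERMs that approach this constant.

### E.2 A model based on perturbed ranks

Fix $\beta\ge1$. Let $(\xi_z)_{z\in\mathcal Z}$ be independent, with density $\beta t^{\beta-1}$ on $[0,1]$. For a histogram $N$ of size $n$, define

$$
r_N(x)=
\begin{cases}
\#\{z:\xi_zN_z>\xi_xN_x\},&N_x>0,\\
n,&N_x=0,
\end{cases}
\qquad
h'_N(x)=\frac{\mathbb E_\xi[\xi_xJ_{r_N(x)}]}{J_n}.
$$

The vector $h'_N$ is deterministic and has entries in $[0,1]$.

Let $N'$ be another histogram of size $n$, and let $0\le j<n$. Almost surely, $\{x:r_{N'}(x)\le j\}$ has at most $j+1$ elements. Its total weight under $x\mapsto\xi_xN_x$ is therefore at most that of $\{x:r_N(x)\le j\}$. Since $J_r=\sum_{j<r}1/(j+1)$, summing over $j$ and averaging over $\xi$ gives

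$$
\sum_xN_xh'_N(x)\le\sum_xN_xh'_{N'}(x).
$$

Appendix C proves the same inequality for $h^0$. Thus, for any $\eta\in(0,1)$,

$$
h_N=(1-\eta)h'_N+\eta h^0_N
\tag{E.1}
$$

defines an ERM over the model $\{h_{N'}\}$.

### E.3 The gap of the rank model

**Lemma 4.** Let $g'$ be the function of Lemma 1 for $h'$, and put $\lambda=(\beta/(\beta+2))^2$. If $M$ has $K$ support points and $1\le k'\le D_2(M/m)$, then

$$
J_n\,g'(M)\ge2\lambda k'-8(k')^{3/4}-\frac{4(\beta+2)Kk'}m-\beta\ln(1+K).
$$

*Proof.* For $z$ in the support of $M$, let $Y_z=\xi_zM_z$. Its density is $f_z(t)=\beta t^{\beta-1}/M_z^\beta$ on $[0,M_z]$. Define

$$
T(t)=\sum_z\mathbb P(Y_z>t),\qquad R_x(t)=\#\{z\ne x:Y_z>t\}.
$$

**Step 1: counting rank changes.** For distinct support points $x$ and $y$,

$$
r_{M-e_y}(x)\le R_x(Y_x),\qquad r_{M-e_x}(x)\ge R_x\big(\xi_x(M_x-1)\big).
$$

When $M_x=1$, the second inequality reads $n\ge K-1$. Each point that overtakes $x$ adds one term to its harmonic number. So, almost surely,

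$$
J_{r_{M-e_x}(x)}-J_{r_{M-e_y}(x)}
\ge\sum_{z\ne x}\frac{\mathbf 1\{\xi_x(M_x-1)<Y_z\le\xi_xM_x\}}{1+R_x(Y_z)}.
\tag{E.2}
$$

Given $Y_z=t$, the denominator is independent of $\xi_x$ and has mean at most $1+T(t)$.

Put $a=M_x$ and $\tilde f_x(t)=(t/a)f_x(t)\mathbf 1\{t\le a-1\}$, so that $\tilde f_x\le f_x$. For $0<t\le a-1$,

$$
a\,\mathbb E\big[\xi_x\mathbf 1\{\xi_x(a-1)<t\le\xi_xa\}\big]
=a\int_{t/a}^{t/(a-1)}\beta u^\beta\,du
\ge a\cdot\frac t{a^2}\cdot\beta\Big(\frac ta\Big)^\beta
=t\tilde f_x(t).
$$

For larger $t$ the same lower bound is trivial. Multiply (E.2) by $M_x\xi_x$, take expectations, and apply Jensen's inequality to the denominator:

$$
J_nM_x\big(h'_{M-e_x}(x)-h'_{M-e_y}(x)\big)
\ge\sum_{z\ne x}\int_0^\infty\frac{t\,\tilde f_x(t)\tilde f_z(t)}{1+T(t)}\,dt.
\tag{E.3}
$$

**Step 2: discarding large counts.** Set $\delta=(k')^{-1/4}$, $\tau=m\delta^3$ and $B=\{x:0<M_x\le\tau\}$. Since $\sum_zM_z^2\le m^2/k'$,

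$$
\sum_{x\notin B}M_x\le\delta m,\qquad \tau^2\le\frac{\delta m^2}{k'},\qquad 1-\frac{M_x}m\ge1-\delta\quad(x\in B).
$$

Write $\tilde f=\sum_{x\in B}\tilde f_x$. All terms in (E.3) are nonnegative, so we may keep only $x,z\in B$. This gives

$$
J_n\,g'(M)\ge(1-\delta)\int_0^\tau\frac{t\big(\tilde f(t)^2-\sum_{x\in B}\tilde f_x(t)^2\big)}{1+T(t)}\,dt.
\tag{E.4}
$$

We have $t\tilde f_x(t)\le\beta$, $\sum_x\tilde f_x\le-T'$ almost everywhere, and $T(0)=K$. The subtracted part of (E.4) is therefore at most $\beta\ln(1+K)$.

**Step 3: Cauchy–Schwarz.** The remaining integral satisfies

$$
\int_0^\tau\frac{t\tilde f^2}{1+T}\,dt
\ge\frac{\big(\int_0^\tau t\tilde f\,dt\big)^2}{\int_0^\tau t(1+T)\,dt}.
$$

The denominator is at most $\frac12(\tau^2+\sum_z\mathbb EY_z^2)\le(1+\delta)m^2/(2k')$. For the numerator, Bernoulli's inequality gives, for $x\in B$,

$$
\int_0^\tau t\tilde f_x\,dt=\frac\beta{\beta+2}M_x\Big(1-\frac1{M_x}\Big)^{\beta+2}\ge\frac\beta{\beta+2}(M_x-\beta-2).
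$$

With $\sigma=\delta+(\beta+2)K/m$, we conclude that

$$
J_n\,g'(M)\ge2\lambda k'\,\frac{1-\delta}{1+\delta}\,\max\{1-\sigma,0\}^2-\beta\ln(1+K).
$$

The product of the two factors following $2\lambda k'$ is at least $1-2\delta-2\sigma$. Substituting $\delta$ and $\sigma$, and using $\lambda\le1$, proves the lemma. ∎

### E.4 Completion of the proof

Let $k=D_2(Q)\in[w_n,n/w_n]$. Apply Lemma 4 with $k'=\min\{D_2(M/m),2k\}$. By (C.1), the learner (E.1) satisfies

$$
J_n\,g(M)\ge2(1-\eta)\lambda k'-8(2k)^{3/4}
+\left[\eta(K-1)-\frac{8(\beta+2)K}{w_n}-\beta\ln(1+K)\right].
$$

Once $w_n\ge16(\beta+2)/\eta$, the bracket is bounded below by a constant depending only on $\beta$ and $\eta$.

Let $W=\sum_z(M_z/m)^2$. Then $\mathbb EW\le1/k+1/m$, and $k'=\min\{1/W,2k\}\ge2k-k^2W$. Hence

$$
\mathbb Ek'\ge k-k^2/m\ge k(1-1/w_n).
$$

Lemma 1 now gives, uniformly over the allowed $Q$,

$$
nJ_n\,G_n(\mathfrak A,Q)\ge\big(2(1-\eta)\lambda-o(1)\big)D_2(Q).
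$$

Since $J_n\sim\ln n$, the lower limit of $(\ln n)\,\mathrm{Floor}^{\mathrm{ERM}}_n(2)$ is at least $2(1-\eta)\lambda$. Letting $\eta\to0$ and $\beta\to\infty$ shows that it is at least $2$, which matches the upper bound of Section E.1. ∎
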